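# The Reliability Cost of Contract Menus in Energy Demand Response

Claude

*Autonomous unpublished manuscript*

## Abstract

A grid that buys demand response must either sign contracts that meet its reduction target with probability at least $1-\delta$, or start a generator. We consider $n$ consumers with private real-valued types, hidden effort and independent reductions. Mechanisms are deterministic and truthful in dominant strategies, and penalize each consumer only for her own performance.

With freely tailored penalties, the grid can avoid the generator whenever a cheap plan fails with probability at most $\delta/2$. We show that a finite or countable menu of penalty schedules forces this threshold down to $\tilde O(\delta^2)$, whatever the selection rule and the rewards. This holds as soon as $n$ and the target exceed a polylogarithm of $1/\delta$. Conversely, the DR-VCG mechanism of Meir, Ma and Robu attains $\tilde\Omega(\delta^2/n)$ with a new finite menu. For large $n$ and exponentially large targets, the factor $1/n$ is also necessary, up to logarithms, under a mild consistency condition. The lower bounds rest on a Roberts-type characterization for contracts with hidden effort.

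## 1 Introduction

A power company can leave a standby generator switched off only if it trusts the reductions it has bought. No single consumer deserves that trust, since orders arrive and equipment fails. A group of consumers may deserve it, because their failures rarely coincide. The difficulty is that the company knows neither how reliable they are nor how hard they will try.

**The DR-VCG mechanism.** Meir, Ma and Robu [2017] proposed that the grid publish a finite menu of penalty contracts, collect bids, choose the valid set with the smallest sum of bids, and pay VCG rewards. Consumers never have to report a probability distribution. For fixed penalties, the sum of bids bounds the probability of missing the target. That bound is a union bound, so it gains nothing from redundancy.

They left open how to choose the contracts, and how reliability depends on penalties and expenses. We ask how much reliability can be obtained from *any* menu, under *any* deterministic truthful mechanism.

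**Contribution.** We determine the answer up to logarithmic factors in $1/\delta$ and a factor $n$ (Theorem 1). Suppose that $n=\delta^{-o(1)}$, and that $n$ and the target are at least polylogarithmic in $1/\delta$. To be sure of signing contracts that fail with probability at most $\delta$, a mechanism with a countable menu then needs a population capable of failure probability $\delta^{2+o(1)}$. In the worst case, a menu costs half of the "nines" of reliability. DR-VCG achieves this exponent with *Exponential Cliff* contracts.

For consistent mechanisms, which include DR-VCG with any menu, we also settle the dependence on $n$ when the target is large enough: the threshold is $\tilde\Theta(\delta^2/n)$.

The main step is a characterization (Theorem 2). When a team must act jointly and has an alternative joint plan, a truthful mechanism with a countable menu accepts plans as a weighted DR-VCG does. The plans that it always rejects therefore form a convex set. But an average of unreliable plans can be very reliable.

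**Related Work.** Ma et al. [2016; 2017] give truthful mechanisms that meet a probabilistic target in more restricted type spaces. Porter et al. [2008] maximize welfare under execution uncertainty, using full revelation and tailored contingent payments. Proposition 6 is a direct adaptation of their mechanism. Singhal et al. [2026] elicit full distributions in electricity markets. These works do not bound what a menu can achieve.

The first half of the proof of Theorem 2 is a local version of the monotonicity argument behind the theorem of Roberts [1979]; see also Lavi et al. [2009]. That theorem does not apply directly, since costs are positive and agents care only about their own contracts. In such domains other mechanisms can exist [Dobzinski and Nisan, 2015]. The new step is that countability of the menu turns separate convexity into joint convexity.

Exponential bounds are a standard way to enforce chance constraints [Nemirovski and Shapiro, 2006]. Hahn and Klass [1997] showed that for i.i.d. sums a truncated exponential bound is accurate up to squaring. Our contracts follow that idea, and we prove the variant that we need.

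## 2 Model

There are $n\ge2$ risk-neutral agents and an integer reduction target $M\ge1$.

**Effort and types.** An *action* $(c,\mu)$ consists of a cost $c\ge0$ and a distribution $\mu$ of the reduction on $\{0,\dots,M\}$. Costs and probabilities are arbitrary real numbers. An agent's private *type* is a finite set of actions. It includes the *null action*, which costs nothing and reduces nothing.

A *plan* selects one action per agent. The reductions $X_i\sim\mu_i$ are independent, and the plan's failure probability is
$$\overline P(\mu)=\Pr\Big[\sum_iX_i<M\Big].$$
The grid observes reductions but not actions.

### 2.1 Contracts

A *contract* is a penalty schedule $F:\{0,\dots,M\}\to\mathbb R_+$. A *menu* $J$ is a set of contracts that includes the zero contract. It may depend on all public parameters, but not on the reports. The menu of all rational-valued schedules, for example, is countable.

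An agent who receives contract $F$ and an up-front reward $r$, and takes action $(c,\mu)$, has utility $r-c-E_\mu F$. Her true bid on $F$ is $B_i(F)=\min_{(c,\mu)}(c+E_\mu F)$.

### 2.2 Mechanisms

A mechanism deterministically maps reported types to a contract in $J$, a real reward and a recommended action for each agent. It also decides whether to *sign* or to *cancel*. When it cancels, everyone gets the zero contract and the grid starts its generator. Bidding mechanisms are a special case, since types determine bids.

Fix $\delta\in(0,1/2)$ and a cost level $C>0$. A mechanism is:

- *truthful* if, whatever the others report, reporting her type and following the recommendation maximizes an agent's utility over all reports and actions;
- *individually rational* (IR) if this utility is nonnegative;
- *$\delta$-reliable* if the recommended plan has $\overline P\le\delta$ whenever it signs;
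- *$\delta'$-responsive* if it signs whenever some plan has total cost at most $C$ and $\overline P\le\delta'$;
- *consistent* if, whenever it signs, it still signs after all unused non-null actions are deleted from the types.

**Example 1 (Running example).** Each agent can pay $C/n$ to reduce $M$ with probability $1/2$, and $0$ otherwise. Together they fail with probability $2^{-n}$. On a contract with a positive commitment and fixed penalty $f$, every agent bids at least $f/2$. The bound $\overline P\le(\text{sum of bids})/f$ of Meir et al. therefore never drops below $1/2$.

**Theorem 1.** *Let $\delta\in(0,1/2)$ and $C>0$.*

*(a) For all $n$ and $M$, there is a finite menu with which DR-VCG is truthful, IR, consistent, $\delta$-reliable and $\delta'$-responsive for*
$$\delta'=\Omega\!\left(\frac{\delta^2}{n\log^4(1/\delta)}\right).$$
*The menu size and the number of arithmetic operations are polynomial in $n$, $M$ and $\log(1/\delta)$.*

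*(b) There is an integer $t=O(\log^2(1/\delta))$ such that, if $n\ge t$ and $M\ge2t^2(t+1)$, no truthful $\delta$-reliable mechanism with a countable menu is $2t^2\delta^2$-responsive.*

*(c) Let $L=\ln(n/\delta)$. If $n\ge8L^3$ and $M\ge n^3(4n^2)^n$, no consistent truthful $\delta$-reliable mechanism with a countable menu is $(52L^2\delta^2/n)$-responsive.*

Parts (b) and (c) assume neither IR nor any limit on payments or computation.

## 3 Analysis

### 3.1 Incentives

Consider a truthful mechanism and fix the reports of all agents but $i$. Let $u_i(\mu)$ be the supremum of $r-E_\mu F$ over the pairs $(F,r)$ that $i$ can obtain. This function is convex. It is finite, being at most the truthful utility of a type that contains $(0,\mu)$.

By truthfulness, the recommended action maximizes $u_i(\mu)-c$, and the assigned pair attains the supremum for that action. So if $i$ takes $\mu$ under contract $F$, then
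$$u_i(\mu')\ge u_i(\mu)-(E_{\mu'}F-E_\mu F)\qquad\text{for all }\mu'.\tag{1}$$

### 3.2 Teams

Fix a set $T$ of agents and the reports of everyone else. For each $i\in T$, fix a *base type*, a distribution $\nu_i$, and a set $\Omega_i$ of at least two reduction levels. Let $\mathcal P$ be the set of tuples $\mu=(\mu_i)_{i\in T}$ in which each $\mu_i$ has support exactly $\Omega_i$. We require the base distributions, $\nu_i$, and the distributions with support $\Omega_i$ to be distinct from one another. Convex combinations in $\mathcal P$ are taken agent by agent, so reductions remain independent.

For $c,d\in(0,\infty]^T$, the profile $(\mu;c,d)$ adds the actions $(c_i,\mu_i)$ and $(d_i,\nu_i)$ to each base type. An infinite cost means that the action is absent. Each member thus has up to three *options*: $\mu$, $\nu$, or a base action.

The mechanism *coordinates* $T$ if two conditions hold:

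1. At every such profile, all members take the same option.
2. They take $\nu$ at some profile with $c=(\infty,\dots,\infty)$.

**Theorem 2.** *Suppose that a truthful mechanism with a countable menu $J$ coordinates $T$. Then there are weights $k_i>0$ and a jointly convex function $G:\mathcal P\to\mathbb R_+$ with the following property. At $(\mu;c,\infty)$ with $c$ finite, the team takes $\mu$ if $k\cdot c<G(\mu)$, and does not if $k\cdot c>G(\mu)$. Moreover, for some reserve prices $\rho:J^T\to[-\infty,\infty)$,*
$$G(\mu)=\max\Big\{0,\ \sup_{F\in J^T}\Big(\rho(F)-\sum_{i\in T}k_iE_{\mu_i}F_i\Big)\Big\}.\tag{2}$$

Up to ties, the plan is therefore accepted exactly when the weighted sum of its bids, $\sum_ik_i(c_i+E_{\mu_i}F_i)$, is below the reserve price of some set of contracts.

The proof is in Appendix A.1. Truthfulness gives the weights and makes $G$ convex in each $\mu_i$ separately. Countability enters only through the next lemma.

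**Lemma 3.** *Let $G$ be continuous on an open convex set $\Omega\subseteq\mathbb R^d$, and let $V\subset\mathbb R^d$ be countable. Suppose that for every $x\in\Omega$ there is $v\in V$ with $G(x+ze_j)\ge G(x)+zv_j$ for every coordinate $j$ and all sufficiently small $|z|$. Then $G$ is convex.*

*Proof.* Suppose not. Then there are a unit vector $e$, a segment $\{x_0+se:a\le s\le b\}\subset\Omega$ with $a<0<b$, and a slope $\sigma$, such that $G(x_0+se)-\sigma s$ is smaller at both ends than at $s=0$.

Write $x=x_0+se+y$ with $y\perp e$. Take a closed cylinder $Q\subset\Omega$ around the segment, so thin that $G-\sigma s<G(x_0)$ on both end faces. For large $K$, we then have $G-\sigma s-K|y|^2<G(x_0)$ on the whole boundary of $Q$. Hence for some $\varepsilon>0$ and every $p\in[0,\varepsilon]$, the function
$$G(x)-\sigma s-K|y|^2+\varepsilon s^2+ps$$
attains its maximum over $Q$ at an interior point $x_p$. Let $s_p$ be the $s$-coordinate of this point. Comparing the maxima for two values of $p$ shows that $s_p$ is nondecreasing in $p$.

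Let $v^p\in V$ be the vector given at $x_p$. Moving both ways along each coordinate shows that $v^p$ is minus the gradient of the polynomial terms. In particular,
$$v^p\cdot e=\sigma-2\varepsilon s_p-p.$$
The right side is strictly decreasing in $p$. So $V$ is uncountable, a contradiction. ∎

## 4 Reliability and Expenses

### 4.1 Exponential Cliff contracts

Let $h$ be the least positive integer with $2^h\ge1250h^3/\delta$. Then $20\le h=O(\log(1/\delta))$. Set
$$\tau=\frac{\delta}{2(n+2)},\qquad\delta'=\frac{\tau2^{-h}}{3h}.$$
By minimality of $h$, we have $2^{-h}\ge\delta/(2500h^3)$, so $\delta'$ has the order claimed in Theorem 1(a).

An *Exponential Cliff* contract is
$$F_{\lambda,a,\ell}(x)=\frac C\tau\,\mathbf 1[x<a]+C\,e^{\ell-\lambda\max(x,a)}.$$
Its rate $\lambda\in[0,h]$ is a multiple of $1/M$, its floor is $a\in\{0,\dots,M\}$, and its commitment $\ell\in[0,hM]$ is a multiple of $1/n$. The penalty grows exponentially with the shortfall down to the floor, where it jumps to a constant.

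A set of contracts is *valid* if every agent has one, they share a rate $\lambda$, and
$$\sum_i\ell_i\ge\lambda(M-1)+\ln(2e^2/\delta).\tag{3}$$
We run DR-VCG with reserve price $(n+2)C$. It finds the valid set with the smallest sum of bids, and signs if this sum is at most $(n+2)C$. In that case it pays $r_i=(n+2)C-\sum_{j\ne i}B_j(F_j)$, and otherwise it pays nothing.

The following lemma is proved in Appendix A.2.

**Lemma 4.** *If a plan has $\overline P\le\delta'$, then there are floors $a_i$ and a rate $\lambda$ from the menu such that*
$$\sum_i\Pr[X_i<a_i]\le\tau,\qquad E\,e^{\lambda(M-1-\sum_i\max(X_i,a_i))}\le30h^32^{-h}.$$

*Proof of Theorem 1(a).* If the mechanism signs, an agent who best responds has utility $(n+2)C-\sum_{j\ne i}B_j(F_j)$ minus her true bid. Otherwise her utility is $0$. Under a truthful report the mechanism maximizes this quantity, so it is truthful and IR. Deleting unused actions leaves the winning bids unchanged, so it is consistent. The menu has $O(nh^2M^3)$ contracts. For each $\lambda$, the best valid set is found by the knapsack dynamic program over the integer $\sum_in\ell_i\le n^2hM$.

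For reliability, suppose the mechanism signs, and let $Z_i=\max(X_i,a_i)$. Expected penalties total at most $(n+2)C$. Hence $\sum_i\Pr[X_i<a_i]\le\delta/2$ and $\sum_iEe^{\ell_i-\lambda Z_i}\le n+2$. By Markov's inequality, independence, (3) and the AM–GM inequality,
$$\Pr\Big[\sum_iZ_i\le M-1\Big]\le\frac{\delta}{2e^2}\prod_iEe^{\ell_i-\lambda Z_i}\le\frac{\delta}{2e^2}\Big(1+\frac2n\Big)^n\le\frac\delta2.$$
Thus $\overline P\le\delta$.

For responsiveness, take a plan with cost at most $C$ and $\overline P\le\delta'$, and apply Lemma 4. Let $\ell_i$ be $-\ln Ee^{-\lambda Z_i}\in[0,hM]$, rounded down to a multiple of $1/n$. Then
$$\sum_i\ell_i\ge\lambda(M-1)-\ln(30h^32^{-h})-1.$$
This implies (3), because $60e^3<1250$. The bids on these contracts total at most $C+C+nC$, so the mechanism signs. ∎

The total investment is at most $(n+2)C$, and the total expense is at most $n(n+2)C$. In Example 1 the mechanism signs once $n$ exceeds a constant multiple of $\log(1/\delta)$.

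### 4.2 Arbitrary contracts

For the lower bounds we give agents integer baselines $m_i$ that sum to $M$, and describe distributions through $Y_i=X_i-m_i$. The target is missed exactly when $\sum_iY_i<0$.

Consider a team of $t=g+1$ agents. One is the *anchor*, with $Y\in\{-1,-(2t-1)\}$, and we call her second value a *drop*. The other $g$ agents have $Y\in\{0,2,2t\}$, and we call the last two values a *small* and a *large* surplus. The team's total is always odd. It is negative exactly when nobody has a large surplus, and either the anchor drops or nobody has a small surplus.

Let $q^g=2\delta$, and define two plans.

- In $\mu^0$ the anchor never drops. Each other agent has a large surplus with probability $1-q$, and $Y=0$ otherwise.
- In $\mu^1$ the anchor drops with probability $2\delta$. Each other agent has a small surplus for sure.

Both plans fail with probability $2\delta$. Let $\mu^w=(1-w)\mu^0+w\mu^1$. For $0<w<1$ it has full support on the values above.

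**Lemma 5.** *Let $g\ge2$, $L\ge\ln(g/\delta)$ and $g\ge2L^2$. Then $\mu^*=\mu^{L/g}$ fails with probability at most $13\delta^2L/g$. It is a convex combination of two full-support plans that fail with probability greater than $\delta$.*

*Proof.* We have
$$\overline P(\mu^w)\le((1-w)q)^g+2\delta w\,(q+w(1-q))^g.$$
Take $w=L/g$. The first term is at most $2\delta e^{-L}\le2\delta^2/g$. Since $1/q-1\le e^{L/g}-1\le2L/g$, the second is at most $4\delta^2w\,e^{2L^2/g}\le11\delta^2L/g$. As $L\ge1$, the bound follows. The last claim holds by continuity near $w=0$ and $w=1$. ∎

*Proof of Theorem 1(b).* Let $g$ be the least integer $g\ge2$ with $g\ge2\ln^2(g/\delta)$, and let $t=g+1$. Give $t$ agents baselines $m_i\ge t(2t+2)$. The remaining agents have baseline $0$ and only the null action.

For $s\in\{2t+1,2t+2\}$, let $\nu^s$ be the plan in which each team member has $Y_i=-(t-1)s$ with probability $2\delta$, and $Y_i=s$ otherwise. We use three facts about combinations of these actions with those of Lemma 5.

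1. The plan $\nu^s$ fails only if at least two members draw the low value. So $\overline P(\nu^s)\le2t^2\delta^2$. By Lemma 5, the same bound holds for $\mu^*$.
2. If any member takes the null action, the target is surely missed.
3. Suppose that $j$ members follow $\nu^s$, where $0<j<t$, and the others always have $Y_i\le s-1$. One low draw makes the total at most $(j-1)s-(t-1)s+(t-j)(s-1)<0$. So the plan fails with probability at least $2\delta$.

Suppose that a truthful $\delta$-reliable mechanism with a countable menu is $2t^2\delta^2$-responsive. Let each base type consist of the null action, let $\nu=\nu^{2t+1}$, and let $\Omega_i$ be the support of $\mu_i^*$.

When the mechanism cancels, everyone takes the null action, since the other actions have positive cost. When it signs, facts 2 and 3 show that all members take $\mu$ or all take $\nu$. By fact 1, they take $\nu$ when it is offered alone at low cost. So the mechanism coordinates the team, and Theorem 2 applies.

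By reliability, $G(\mu)=0$ whenever $\overline P(\mu)>\delta$. By convexity and Lemma 5, $G(\mu^*)=0$. The mechanism therefore cancels when $\mu^*$ is offered alone, at any positive costs. This contradicts responsiveness. ∎

The proof shows that a truthful $\delta$-reliable mechanism with a countable menu rejects one of two fixed plans, $\nu^{2t+1}$ or $\mu^*$, at all positive costs. A lottery over such mechanisms therefore rejects one of them with probability at least $1/2$.

### 4.3 Large populations

In a large population, reliability alone no longer forces all agents to take the same option. We instead find a large coordinated team inside the population.

*Proof of Theorem 1(c).* Suppose that such a mechanism exists. Define units $b_t=(4n^2)^{n-t}$ and $s=b_0$. Give all agents baselines $m_i\ge n^2s$. In every plan below $Y_i\le ns$, so a single null action causes certain failure.

Under $\nu_i$, let $Y_i=-s$ with probability $e^{-2L/n}$, and $Y_i=ns$ otherwise. If everyone follows $\nu$, the failure probability is $e^{-2L}=\delta^2/n^2$.

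Call a nonempty set $T$ *viable* if the mechanism signs at some profile of the following kind:

- every agent has exactly one non-null action, which has positive cost;
- its distribution is $\nu_i$ for $i\in T$;
- it satisfies $|Y_i|\le b_{|T|}/(2n)$ for $i\notin T$.

The whole population is viable, by responsiveness. Take a viable set $T$ of minimum size $t$, and a profile that witnesses it. An agent whose cost is lowered still acts, so the mechanism still signs. We may therefore assume that the costs total at most $C/2$. Fix the types outside $T$. The total deviation of these outsiders is less than $b_t$ in absolute value.

If all members of $T$ draw $-s$, the target is missed. Reliability gives $e^{-2Lt/n}\le\delta<1/2$, so $t>n/(3L)$. Hence
$$g=t-1\ge\frac n{4L}\ge2L^2.$$
Place the construction of Lemma 5 on $T$, with all values of $Y$ multiplied by $b_t$. The team's total is an odd multiple of $b_t$, so the outsiders do not affect whether these plans fail.

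We claim that the mechanism coordinates $T$, with null base types. Suppose that at some profile $(\mu;c,d)$ the agents taking $\nu$ form a nonempty proper subset $T'$ of $T$. The mechanism then signs, and the other members take $\mu$, under which $|Y_i|\le2nb_t\le b_{|T'|}/(2n)$. By consistency $T'$ is viable, contradicting minimality. So all members always take the same option, and they take $\nu$ at the witness profile.

As before, Theorem 2 gives $G(\mu^*)=0$. But $\overline P(\mu^*)\le13\delta^2L/g\le52L^2\delta^2/n$, which contradicts responsiveness. ∎

## 5 Menus vs. Tailored Contracts

The loss disappears when contracts may be drawn from a continuum.

**Proposition 6** (after Porter et al. [2008]). *If all contracts are allowed, then for every $\delta'<\delta$ there is a truthful, IR, $\delta$-reliable and $\delta'$-responsive mechanism.*

*Proof.* Let $f=C/(\delta-\delta')$. Choose the reported plan that minimizes $\sum_ic_i+f\overline P(\mu)$, and sign if this value is at most $f\delta$. In that case set
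$$F_i(x)=f\Pr\Big[x+\sum_{j\ne i}X_j<M\Big],\qquad r_i=f\delta-\sum_{j\ne i}c_j.$$
Otherwise pay nothing. When the mechanism signs, agent $i$'s utility is $f\delta-\sum_jc_j-f\overline P$, evaluated at her actual action and the others' reported actions. Under a truthful report, the mechanism maximizes this quantity against the alternative $0$. Reliability and responsiveness follow from the threshold. ∎

Allowing the grid to use contracts and the generator together does not remove the gap. Let the generator cost $R$, and require it to run whenever the recommended plan has $\overline P>\delta$. The *social cost* is the total investment, plus $R$ if the generator runs. Let $\mathrm{OPT}(\delta')$ be the smaller of $R$ and the least cost of a plan with $\overline P\le\delta'$.

With $f=R/\delta$, the mechanism above has social cost at most $\mathrm{OPT}(\delta')+R\delta'/\delta$. For $\delta'=2t^2\delta^2$, the excess tends to $0$ with $\delta$.

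**Proposition 7.** *Let $t,n,M$ be as in Theorem 1(b), and let $\eta<1/2$. No truthful mechanism with a countable menu has social cost at most $\mathrm{OPT}(2t^2\delta^2)+\eta R$ at every profile.*

*Proof.* Suppose that one does. Use the construction of Theorem 1(b), adding to each base type the action $\nu_i^{2t+2}$ at cost $R/(2t)$. Now $\mathrm{OPT}\le R/2$ at every profile $(\mu;c,d)$. So the generator never runs, and the recommended plan has $\overline P\le\delta$. By facts 2 and 3, all members take the same option.

If $\nu^{2t+1}$ or $\mu^*$ is the only added plan and costs less than $(1/2-\eta)R$, the team must take it. Hence the mechanism coordinates the team, and $G(\mu^*)>0$. This contradicts Theorem 2 and Lemma 5. ∎

## 6 Discussion

The square in Theorem 1 comes from publishing a menu, and no other deterministic truthful selection or pricing rule avoids it. Meir et al. suggested, on the basis of simulations, that penalties should perhaps be superlinear in the size of the contract. Theorem 1(a) supports a related conclusion: penalties that are exponential in the shortfall give the best possible exponent of $\delta$.

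The results have several limits. We have not optimized constants or expenses, and part (b) is informative only for very small $\delta$. The lower bounds use a continuum of types and an exact target. They do not cover safety margins, mechanisms that are truthful only in expectation, or penalties that depend on other agents' reductions. We do not know whether the factor $1/n$ is necessary for mechanisms that are not consistent, or for all consistent mechanisms when $M$ is polynomial in $n$.

## A Proofs

### A.1 Incentives

*Proof of Theorem 2.* Write $\mathbf 1$ for the all-ones vector, $\|\cdot\|$ for the maximum norm, and $\ll$ for strict inequality in every coordinate. All cost vectors are positive.

Let $\pi_i$ be $u_i$ minus the utility of the best base action. Agent $i$ takes an option that attains the largest of $0$, $\pi_i(\mu_i)-c_i$ and $\pi_i(\nu_i)-d_i$. We regard the base option as having cost $0$.

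**Monotonicity.** Suppose the team takes some option and the costs then change. Suppose that, for each agent whose type changes, this option remains available and becomes strictly cheaper relative to every other remaining option. Then the team still takes it. To see this, change the types one at a time. The agent whose type changes faces the same $\pi_i$ and now strictly prefers the option. The others follow, by coordination.

Fix $\mu$. Let $A$ be the set of finite $c$ for which the team takes $\mu$ at $(\mu;c,\infty)$. Let $B$ be the corresponding set for $\nu$ offered alone. The set $B$ is nonempty and does not depend on $\mu$. Both sets are closed downward, by monotonicity. Define
$$G(\mu)=\sup(\{0\}\cup\{x>0:x\mathbf 1\in A\}).$$
This is finite: if $x\ge1$ and $x\mathbf 1\in A$, then $(x,1,\dots,1)\in A$, so $x$ is at most a fixed value of $\pi_1(\mu_1)$. The same argument applies to $B$.

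Call $c\gg0$ a *threshold* of $A$ if $c-\varepsilon\mathbf 1\in A$ and $c+\varepsilon\mathbf 1\notin A$ for all small $\varepsilon>0$. Define thresholds of $B$ likewise, and fix one of them, $d^0$.

If $A$ is empty for every $\mu$, the theorem holds with $G=0$ and $\rho=-\infty$. Otherwise take $\mu$ with $A\ne\emptyset$ and a threshold $c^0$ of $A$. Choose $\gamma>0$ so that all coordinates of $c^0$ and $d^0$ exceed $4\gamma$.

**Step 1.** *If $c,d$ are thresholds of $A,B$ and $\varepsilon$ is small, the team takes $\mu$ at costs $(c-\varepsilon\mathbf 1,d+\varepsilon\mathbf 1)$, and takes $\nu$ at $(c+\varepsilon\mathbf 1,d-\varepsilon\mathbf 1)$.*

Consider the first profile. If the team took $\nu$, monotonicity would give $d+\frac\varepsilon2\mathbf 1\in B$. If it took the base option, monotonicity would give $c-\frac\varepsilon2\mathbf 1\notin A$. Both are false. The second profile is symmetric.

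**Step 2.** *Let $c,c'$ be thresholds of $A$ within $\gamma$ of $c^0$, and let $d,d'$ be thresholds of $B$ within $\gamma$ of $d^0$. Then $c'-d'\ll c-d$ is impossible.*

Suppose it holds, and take $\varepsilon<\gamma$ small. By Step 1, the team takes $\mu$ at $(c-\varepsilon\mathbf 1,d+\varepsilon\mathbf 1)$ and $\nu$ at $(c'+\varepsilon\mathbf 1,d'-\varepsilon\mathbf 1)$. Consider the positive costs
$$\Big(\frac{c+c'}2-2\gamma\mathbf 1,\ \frac{d+d'}2-2\gamma\mathbf 1\Big).$$
Compared with the first profile, $\mu$ has become strictly cheaper relative to both other options. Compared with the second, $\nu$ has. Monotonicity makes the team take both, a contradiction.

**Step 3: the weights.** For $\|v\|\le\gamma/2$, let $\alpha(v)$ be the unique number for which $c^0+v-\alpha(v)\mathbf 1$ is a threshold of $A$. Downward closure shows that it exists and that $\min_iv_i\le\alpha(v)\le\max_iv_i$. Define $\beta$ in the same way from $B$ and $d^0$.

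For $\|v\|,\|w\|\le\gamma/4$, apply Step 2, in both orders, to the pairs
$$\big(c^0+v-\alpha(v)\mathbf 1,\ d^0+w-\beta(w)\mathbf 1\big),\qquad\big(c^0+v-w-\alpha(v-w)\mathbf 1,\ d^0\big).$$
The two values of $c-d$ differ by a multiple of $\mathbf 1$, which must be zero. Hence
$$\alpha(v)-\beta(w)=\alpha(v-w).$$
Taking $w=v$ gives $\alpha=\beta$. So $\alpha$ is additive and bounded near $0$, and therefore linear there. Write $\alpha(v)=k\cdot v$. The bounds on $\alpha$ give $k\ge0$ and $\sum_ik_i=1$. Since $k$ is the derivative of $\beta$ at $0$, it depends on neither $\mu$ nor $c^0$.

**Step 4: the acceptance rule.** In the convex set $\{c\gg0:k\cdot c=k\cdot c^0\}$, the thresholds form a relatively open subset, by Step 3. By downward closure, this subset is also relatively closed. So it is the whole set, and it contains $(k\cdot c^0)\mathbf 1$. It follows that $k\cdot c^0=G(\mu)$.

Thus the thresholds are exactly the positive $c$ with $k\cdot c=G(\mu)$. If $k\cdot c<G(\mu)$, then $c$ lies strictly below a threshold, so $c\in A$. If $c\in A$, then $c+x\mathbf 1$ is a threshold for some $x\ge0$, so $k\cdot c\le G(\mu)$. The same rule holds trivially when $A$ is empty.

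Each $k_i$ is positive. Otherwise agent $i$ would take $\mu_i$ at arbitrarily high cost while facing a fixed $\pi_i$.

**Step 5: convexity.** Offer $\mu$ alone, with every member but $i$ at cost $x>0$. Comparing agent $i$'s choice with Step 4 gives
$$\max\{0,\,G(\mu)-(1-k_i)x\}=\max\{0,\,k_i\pi_i(\mu_i)\}.\tag{4}$$
Here the function $\pi_i$ depends only on $x$ and $\mu_{-i}$. The right side is convex in $\mu_i$. Letting $x\to0$ shows that $G$ is convex in $\mu_i$.

Use as coordinates on $\mathcal P$ all but one of each agent's probabilities. Then $\mathcal P$ is open and convex. A finite separately convex function on such a set is continuous [Dacorogna, 2008, Ch. 2].

If $G(\mu)>0$, choose $x<G(\mu)$, and let $F$ be the tuple of contracts assigned at costs $x\mathbf 1$. By (1) and (4), for $\mu_i'$ near $\mu_i$,
$$G(\mu_i',\mu_{-i})\ge G(\mu)-k_i(E_{\mu_i'}F_i-E_{\mu_i}F_i).\tag{5}$$
If $G(\mu)=0$, then (5) holds with zero contracts. Since $J^T$ is countable, Lemma 3 shows that $G$ is convex.

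Finally, set $\rho(F)=\inf_{\mu\in\mathcal P}\big(G(\mu)+\sum_ik_iE_{\mu_i}F_i\big)$. The right side of (2) is then convex, nonnegative and at most $G$. By (5) and convexity, it equals $G$ wherever $G$ is differentiable. These points are dense and both sides are continuous, so (2) holds. ∎

### A.2 Reliability Guarantees

*Proof of Lemma 4.* Put $K=2^{-h}$, $\kappa=5h^2K<1$ and $m=M-1$. Recall that $\delta'=\tau K/(3h)$ and $\tau\le1/4$.

**Step 1: the floors.** Let $a_i$ be the least $x\in\{0,\dots,M\}$ with $\Pr[x+\sum_{j\ne i}X_j\le m]\le K$. Let $p_i=\Pr[X_i<a_i]$. By the choice of $a_i$,
$$Kp_i\le\Pr[\text{failure and }X_i<a_i]\le\delta',$$
so $p_i\le\tau$.

Suppose that $\sum_ip_i>\tau$. Choose a set $I$ with $p=\sum_{i\in I}p_i\in(\tau,2\tau]$, and let $N$ count the $i\in I$ with $X_i<a_i$. Then
$$Kp\le E[N\mathbf 1_{\text{failure}}]\le h\delta'+E[N\mathbf 1_{N>h}]\le\frac{K\tau}3+p\,\frac{p^h}{h!}\le\frac{K\tau}3+\frac{Kp}2.$$
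This gives $p\le2\tau/3$, a contradiction. So $\sum_ip_i\le\tau$.

**Step 2: lowering one agent to her floor.** Let $Z_i=\max(X_i,a_i)$ and $S=\sum_iZ_i$. Define the events
$$H_j=\{S-Z_j+a_j\le m\},\qquad H=\bigcup_jH_j.$$
Each $H_j$ has probability at most $K$ and contains $\{S\le m\}$. We claim that $\Pr[H]\le\kappa$. This is clear if $n\le h$, so assume $n>h$.

Let $V_i=Z_i-a_i+\xi_i$, with independent $\xi_i$ uniform on $(0,1/n)$. Then
$$H_j=\Big\{\sum_{i\ne j}V_i<m+1-\sum_ia_i\Big\}.$$
So if $H$ occurs, then $H_j$ occurs for the $j$ with the largest $V_j$. Order the agents so that the medians $v_i$ of the $V_i$ are nonincreasing. Choose $z$ with $\sum_j\Pr[V_j>z]=h$.

Except with probability $e^{-h}+2^{-h}\le2K$, we have $\max_jV_j>z$, and $V_i\ge v_i$ for some $i\le h$. For $i\le h<j$,
$$H_j\cap\{V_i\ge v_i\}\cap\{V_j\le v_j\}\subseteq H_i.$$
Since $V_j$ is independent of the first two events, $\Pr[H_j,\ V_i\ge v_i]\le2K$. Therefore
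$$\Pr[H]\le2K+hK+\sum_{i\le h<j}2K\Pr[V_j>z]\le(2+h+2h^2)K\le\kappa.$$

**Step 3: exchanging tails.** For integers $x$, let $\phi(x)=\Pr[S\le m+x]$. We use the classical path-switching argument to show that
$$\phi(x)\phi(y)\le\kappa\,\phi(x+y)\qquad\text{for }x\le0\le y.\tag{6}$$

Let $Z'$ be an independent copy of $Z$, and let $D_j=\sum_{i\le j}(Z_i-Z_i')$. At the first $j$ with $D_j>-x$, exchange the coordinates of $Z$ and $Z'$ after $j$. If there is no such $j$, do nothing. This map is a measure-preserving involution.

Apply it on the event that $\sum Z_i'\le m+x$ and $\sum Z_i\le m+y$. If $j$ exists, the new $Z'$ has sum $\sum Z_i-D_j\le m+x+y$. The new $Z$, with coordinate $j$ replaced by $a_j\le Z_j'$, has sum at most $\sum Z_i'+D_{j-1}\le m$. If $j$ does not exist, then already $\sum Z_i\le m$ and $\sum Z_i'\le m+x+y$.

In both cases the new $Z$ lies in $H$, and the new $Z'$ has sum at most $m+x+y$. This proves (6).

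**Step 4: the rate.** Take integers $x<0<y$. Order $y$ copies of $x$ and $|x|$ copies of $y$ so that each term has sign opposite to the running sum whenever that sum is nonzero. Repeated use of (6), together with $\phi(0)\le\kappa$, gives
$$(\phi(x)/\kappa)^y\,(\phi(y)/\kappa)^{|x|}\le1.$$
Let $\lambda_0=\sup_{y\ge1}\frac1y\ln(\phi(y)/\kappa)$. Then $0<\lambda_0\le\ln(1/\kappa)\le h$, and $\phi(x)\le\kappa e^{\lambda_0x}$ for every integer $x$.

Consequently $W=e^{\lambda_0(m-S)}$ satisfies $\Pr[W\ge w]\le\min\{1,\kappa/w\}$ for all $w>0$. Integrating, and using $\kappa\ge2^{-h}$, we get
$$E\,W^{1-1/h}\le h\kappa^{1-1/h}\le2h\kappa=10h^3K.$$
Let $\lambda$ be $(1-1/h)\lambda_0$ rounded up to a multiple of $1/M$. Then $\lambda\le h$. Since $m-S<M$, rounding increases the expectation by a factor of at most $e$. Hence $Ee^{\lambda(m-S)}\le30h^32^{-h}$. ∎
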